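# The Duality Gap of Minimum-Size Tree Abstractions with I.I.D. Continuous Gains: An 11/6 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far apart the hard- and soft-constrained formulations of tree abstraction are in a random environment. We consider an $m$-ary tree of unlimited depth and charge each abstraction for its number of expanded nodes, rather than for its entropy. The gains from the expansions are i.i.d., with a bounded density that satisfies an exponential tail condition. We prove that the duality gap at information level $D$ equals $\frac{11}{6\theta}\log D$ up to an error that is bounded in probability, where $\theta$ is the tail exponent of the critical Q-function. Almost surely, the ratio of the gap to $\log D$ has lower limit $\frac{3}{2\theta}$ and upper limit $\frac{11}{6\theta}$. The constants $11/6$ and $3/2$ are the same for every $m$ and every gain distribution in this class. We thereby also obtain the logarithmic correction to the weight of the heaviest rooted subtree with $k$ nodes, a counterpart for subtrees of Bramson's correction for paths.

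## 1. Introduction

An agent with limited memory or bandwidth must decide which parts of its environment to represent in detail. Hierarchical trees are a natural language for this decision, since each expansion of a node uses some storage and reveals some relevant information. The agent may require a given amount of information and seek the cheapest tree that provides it. Alternatively, it may put a price on information and solve an unconstrained problem. The second formulation is solved by a bottom-up recursion, which appears in cost-complexity pruning [3], in tree-structured source coding [4], and in Q-tree search [2].

Larsson, Maity and Tsiotras [1] identified the Q-function with the Lagrangian dual of the hard-constrained problem. They computed the tree phase transitions, showed that strong duality fails, and plotted the resulting gap for an example. Their work raises the question of how large the gap is in a typical environment, and what determines its size. For random knapsack problems with a constant fraction of the items packed, the gap vanishes as the instance grows [5]. We will see that the tree constraint leads to a different answer.

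When storage is measured by the number of nodes, the hard-constrained problem amounts to finding the heaviest rooted subtree of a given size. On lattices, such objects are called greedy animals, and their linear growth is well studied [6], [7]. Aldous [8] characterized the first-order constant of a related mean-field problem by a distributional fixed point. The duality gap, however, is a second-order quantity, and we know of no earlier determination of the second-order term for subtrees. For *paths*, that term is the classical logarithmic correction with coefficient $3/2$, found by Bramson [9] and established for branching random walks in [10], [11]. Hu and Shi [11] also showed that the coefficient fluctuates almost surely between $1/2$ and $3/2$.

The closest work in method concerns parking on trees, whose recursion is an integer-valued version of the Q-function and a relative of the Derrida–Retaux model [13]. Aldous, Contat, Curien and Hénard [12] decomposed critical parking on the binary tree into clusters whose sizes have probabilities of order $n^{-5/2}$. Contat and Curien [14] used an underlying random walk to prove that this exponent is universal for bounded integer models. We borrow the cluster decomposition and the use of a random walk from these works, and a double-root argument from the kernel method [15]. The scale $k^{2/3}$ that appears below is familiar from the cores of random maps [16].

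Our contributions concern i.i.d. gains with a bounded, light-tailed density, on a tree of unlimited depth with unit cost per expansion. First, we express the duality gap through the values of the critical Q-function. Then, we prove an $n^{-5/2}$ local limit theorem for real-valued gains, where the finite algebraic equations of the integer models are unavailable. Lastly, we determine the price of reaching a prescribed size exactly. This gives the duality gap up to a bounded error, together with its almost sure lower and upper growth rates.

## 2. Preliminaries

Logarithms are natural, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $m$ and the gain distribution. We write $O_P(1)$ for a family of random variables that is bounded in probability, and $\delta_0$ for the unit mass at zero. Statements about densities hold almost everywhere.

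Fix $m\ge2$ and consider the infinite $m$-ary tree with root $t_R$. Quadtrees correspond to $m=4$. We identify an *abstraction* with its set $T$ of expanded nodes, which is finite and contains the ancestors of each of its elements. Its leaves $\partial T$ are the nodes outside $T$ whose parent is in $T$, with $\partial\varnothing=\{t_R\}$. Thus $|\partial T|=(m-1)|T|+1$. Expanding a node $t$ yields a gain $A_t\ge0$, and the retained information is
$$I_Y(T)=\sum_{t\in T}A_t .$$

Besides the analytic implicit function theorem and Weierstrass preparation, we use five classical facts.

**(F1)** (Landau; see [18, Ch. II].) If $V\ge0$ and $\theta=\sup\{s:\mathbb Ee^{sV}<\infty\}$ lies in $(0,\infty)$, then $\mathbb Ee^{sV}$ has no analytic continuation to a neighborhood of $\theta$.

**(F2)** ([19, Ch. XII].) A random walk whose step law $P$ has a density and mean zero is unbounded above and below. If $P_+$ and $P_-$ are the laws of its first positive and first nonpositive values after time zero, then $\delta_0-P=(\delta_0-P_+)*(\delta_0-P_-)$.

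**(F3)** (Krein [20].) Let $\Lambda\in L^1(\mathbb R)$ have Fourier transform $\hat\Lambda$. Suppose that $1-\hat\Lambda$ has no real zero and has winding number $\pm1$. Then $f\mapsto f-(\Lambda*f)\mathbf 1_{(0,\infty)}$ on $L^1(0,\infty)$ is either injective, or surjective with a one-dimensional kernel.

**(F4)** ([21].) Let $G$ be analytic in the unit disc and across every boundary point except $1$. Suppose that near $1$ it is a convergent series in $\sqrt{1-z}$ of the form $G_0+G_2(1-z)+G_3(1-z)^{3/2}+O(|1-z|^2)$. Then its $n$th coefficient is $\frac3{4\sqrt\pi}G_3n^{-5/2}+O(n^{-3})$. The proof, by Cauchy's formula, also applies to Banach-valued functions.

**(F5)** ([22].) A martingale with increments $\Delta_i$ satisfies $\mathbb E|\sum_{i\le n}\Delta_i|^q\le2\sum_{i\le n}\mathbb E|\Delta_i|^q$ for $1\le q\le2$.

## 3. Problem Formulation

The primal problem is
$$v(D)=\min\{|T|: I_Y(T)\ge D\}.$$
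This is the problem of [1] with the storage cost $|T|$ in place of entropy. Let $Q(t;\beta)$ be the infimum of $|T|-\beta I_Y(T)$ over abstractions of the subtree rooted at $t$. The dual function and the duality gap are
$$d(\beta)=Q(t_R;\beta)+\beta D,\qquad \Gamma(D)=v(D)-\sup_{\beta\ge0}d(\beta).$$
The following assumption is in force throughout.

**Assumption 3.1.** The gains are independent copies of a random variable $A\ge0$ with density $p_A$. There is $s_*\in(0,\infty]$ such that $e^{sa}p_A(a)$ is bounded for each $s<s_*$. If $s_*<\infty$, then $\mathbb Ee^{s_*A}=\infty$.

Every bounded density with bounded support qualifies, as do the gamma laws with shape at least one. Define
$$\beta_c=\sup\{\beta:\mathbb E\,Q(t_R;\beta)>-\infty\},\qquad \theta=\sup\{s:\mathbb Ee^{-sQ(t_R;\beta_c)}<\infty\}.$$

**Theorem 3.2.** *Let $m\ge2$ and let Assumption 3.1 hold. Then $\beta_c,\theta\in(0,\infty)$ and, as $D\to\infty$,*
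$$\Gamma(D)=\frac{11}{6\theta}\log D+O_P(1).$$
*Almost surely,*
$$\liminf_{D\to\infty}\frac{\Gamma(D)}{\log D}=\frac3{2\theta},\qquad \limsup_{D\to\infty}\frac{\Gamma(D)}{\log D}=\frac{11}{6\theta}.$$
*Moreover, $J_k=\max\{I_Y(T):|T|=k\}$ satisfies $\beta_cJ_k=k-\frac{11}{6\theta}\log k+O_P(1)$.*

The next three sections develop the ingredients, which are combined in Appendix I.

## 4. The Critical Q-Function and Regret

Put $\xi_t=\beta_cA_t-1$ and $V_t=-Q(t;\beta_c)$. The recursion of Q-tree search reads
$$V_t=U_t^+,\qquad U_t=\xi_t+\sum_{t'\text{ child of }t}V_{t'}.\tag{1}$$
We omit the subscript at the root. Note that $\xi\ge-1$ and $U\ge-1$. Define
$$M(s)=\mathbb Ee^{s\xi},\quad \varphi(s)=\mathbb Ee^{sV},\quad b(s)=\mathbb E[1-e^{sU};U\le0],$$
$$\rho=mM\varphi^{m-1},\quad u=(mM)^{-1/(m-1)},\quad \Delta=(1-\tfrac1m)u-b .$$
The function $b$ is entire. For $s\ge0$ with $\varphi(s)<\infty$, relation (1) gives $\varphi=M\varphi^m+b$. This may be rewritten as
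$$\Delta=u\,q(\psi),\qquad \psi=\frac{\varphi}{u}-1=\rho^{1/(m-1)}-1,\qquad q(\psi)=\frac{(1+\psi)^m-1-m\psi}{m}.\tag{2}$$
The function $q$ is convex on $[-1,\infty)$ and has a double zero at the origin.

**Proposition 4.1.**

1. *We have $0<\beta_c<\infty$ and $\mathbb EV<\infty$. Almost surely, $Q(t_R;\beta)=-\infty$ for all $\beta>\beta_c$.*
2. *We have $\log m\le\theta<s_*/\beta_c$, $\varphi(\theta)<\infty$ and $\rho(\theta)=1$, while $\rho>1$ on $[0,\theta)$.*
3. *The function $\Delta$ has a zero of order exactly three at $\theta$, and $\rho(\theta-t)=1+O(t^{3/2})$ as $t\downarrow0$.*

*Proof.* See Appendix A. ∎

We measure an abstraction by its *regret* $R(T)=V-\sum_{t\in T}\xi_t$. Summing $V_t=U_t+U_t^-$ over $T$ gives
$$R(T)=\sum_{t\in T}U_t^-+\sum_{t\in\partial T}V_t.\tag{3}$$
Thus an abstraction pays a nonnegative amount for each decision on which it disagrees with Q-tree search. Let
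$$R_k=\min\{R(T):|T|=k\}=k+V-\beta_cJ_k.\tag{4}$$

## 5. Gates, Clusters, and a Local Limit Theorem

### A. Decomposing the environment

**Definition 5.1.** A node $t$ is a *gate* if $U_t\le0$, and its *toll* is then $c_t=-U_t\in[0,1]$. For any node $t$, the *cluster* $\mathcal K_t$ consists of $t$ and all descendants reachable from $t$ without entering a gate. We write $n_t=|\mathcal K_t|$.

Let $p=\mathbb P(U\le0)$. We have $p>0$, since otherwise (1) would give $\operatorname{Var}V=\operatorname{Var}\xi+m\operatorname{Var}V$ with finite variances. Let $\mathbb P^\circ$ be the law of the environment given that the root is a gate. For a gate $w$, let $\sigma_w$ be the total toll of the gates that are strict ancestors of $w$, and let $\nu_w$ be the total size of their clusters.

**Lemma 5.2.** *Almost surely, all clusters are finite. Given the root cluster $\mathcal K$ and the gains on it, the subtrees rooted in $\partial\mathcal K$ are independent with law $\mathbb P^\circ$. Moreover, $\mathbb E^\circ[|\partial\mathcal K|e^{-\theta c}]=1$.*

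*Proof.* See Appendix B. ∎

Let $(\tilde c_i,\tilde n_i)$ be i.i.d. with the law of $(c,n)$ under the probability measure $|\partial\mathcal K|e^{-\theta c}\,\mathbb P^\circ$. Let $(\tilde\sigma_h,\tilde\nu_h)$ be their partial sums. Applying the lemma one generation of gates at a time gives, for $f\ge0$,
$$\mathbb E^\circ\sum_{w\text{ gate}}e^{-\theta\sigma_w}f(\sigma_w,\nu_w)=\sum_{h\ge0}\mathbb E f(\tilde\sigma_h,\tilde\nu_h).\tag{5}$$

### B. The size of a cluster

Define the densities $g_j$ by $\mathbb P(n=j,\,U\in dx)=g_j(x)\,dx$.

**Theorem 5.3.** *There are $s_0\in(\theta/2,\theta)$, $\eta_0>0$ and an integer $n_0\ge1$ such that*
$$g_j(x)\lesssim j^{-5/2}e^{-s_0x}\qquad(j\ge1,\ x\ge-1),\tag{6}$$
$$\mathbb P^\circ(n=j,\ c\le\eta)\gtrsim\eta\,j^{-5/2}\qquad(j\ge n_0,\ 0<\eta\le\eta_0).\tag{7}$$

*Proof.* See Appendix C. ∎

We will need three counting estimates. The last one counts the places where a cluster can be cut cheaply.

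**Lemma 5.4.** *For $x\ge0$ and $j>0$,*
$$\mathbb E^\circ\#\{w\text{ gate}:\sigma_w\le x\}\lesssim e^{\theta x},\tag{8}$$
$$\mathbb E^\circ\sum_{w\text{ gate}}e^{-\theta\sigma_w}\mathbf 1\{\sigma_w\le x,\ \nu_w\ge j\}\lesssim(1+x)^2j^{-1/2}.\tag{9}$$
*For integers $i,j\ge1$,*
$$\mathbb E^\circ\big[\#\{t\in\mathcal K:n_t=j,\ V_t\le x\};\ n=i+j\big]\lesssim i^{-3/2}j^{-5/2}\min(1,x)\,e^{\theta x/2}.\tag{10}$$

*Proof.* See Appendix D. ∎

## 6. The Price of Meeting the Hard Constraint

### A. From the duality gap to regret

**Proposition 6.1.** *Almost surely, for all sufficiently large $D$, the value $\beta_c$ solves the dual problem and, with $k=v(D)$,*
$$\Gamma(D)=k-\beta_cD+V,\qquad R_k\le\Gamma(D)<R_{k-1}+1.\tag{11}$$
*The first inequality is an equality when $D=J_k$. Also, for every $D$, the gap of the problem truncated at depth $\ell$ converges to $\Gamma(D)$ as $\ell\to\infty$.*

*Proof.* See Appendix E. ∎

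### B. Reaching at least a given size

A *forest* on a collection of subtrees consists of one abstraction of each, possibly empty. Its size and regret are the sums over its components. Under $\mathbb P^\circ$, define
$$B(r,\varepsilon)=\sum_{w\text{ gate}}n_w\mathbf 1\{\sigma_w\le r,\ c_w\le\varepsilon n_w\}.$$

**Lemma 6.2.** *Let $r,\varepsilon,j>0$. Under $\mathbb P^\circ$, every $T$ with $R(T)\le r$ satisfies $|T|\le R(T)/\varepsilon+B(r,\varepsilon)$, and $\mathbb E^\circ B(r,\varepsilon)\lesssim e^{\theta r}\sqrt\varepsilon$. For $L$ independent environments with law $\mathbb P^\circ$,*
$$\mathbb P(\text{some forest has size}\ge j\text{ and regret}\le r)\lesssim L\sqrt r\,e^{\theta r}j^{-3/2}.\tag{12}$$

*Proof.* See Appendix F. ∎

### C. Reaching exactly a given size

The exponent $3/2$ in (12) is responsible for the lower limit in Theorem 3.2. The exponent $11/6$ has the following informal explanation. A cluster of size about $k$ has order $k$ gates on its boundary, and the largest clusters behind them have size of order $k^{2/3}$. Its size can therefore be adjusted by order $k^{2/3}$ for a bounded total toll. A cluster falls this close to the target with probability of order
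$$k^{2/3}\cdot k^{-5/2}=k^{-11/6}.$$
The next two results show that no strategy does better, and that this one succeeds.

**Proposition 6.3.** *For $k\ge2$ and $r\ge1$, we have $\mathbb P^\circ(R_k\le r)\lesssim e^{\theta r}k^{-11/6}$.*

*Proof.* See Appendix G. ∎

**Proposition 6.4.** *There is a constant $C_0$ such that $\mathbb P^\circ(R_k\le C_0)\gtrsim k^{-11/6}$ for all large $k$.*

*Proof.* See Appendix H. ∎

A total toll of $x$ gives access to order $e^{\theta x}$ independent gates. An abstraction of size exactly $k$ thus becomes available when $e^{\theta x}$ reaches $k^{11/6}$.

## 7. Examples & Discussion

The gains can be realized as increments of mutual information, with a uniform prior and a binary relevant variable $Y$ as in [1]. Fix a depth $\ell$ and a realization of the gains, and assign $\mathbb P(Y=1\mid t_R)=1/2$. If $t$ has been assigned $\pi$, assign $\pi\pm a_t$ to two of its children and $\pi$ to the others. The information gained by expanding $t$ increases continuously from zero with $a_t$. For a sufficiently small unit $\eta>0$, we can therefore choose $a_t\le1/(4\ell)$, from the root downward, so that every increment equals $\eta A_t$.

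A second example is Gaussian white noise on the unit square, with captured energy in the role of information. Splitting a dyadic square adds three orthonormal Haar functions. The gains are thus independent $\chi^2_3$ variables, and Assumption 3.1 holds with $s_*=1/2$. Theorem 3.2 gives, up to a bounded error, the largest noise energy that a quadtree with $k$ splits can capture.

The theorem concerns the limit in which the depth tends to infinity before $D$ does. It does not describe budgets comparable to the number of cells of a fixed grid, or the entropy cost. The density assumption is used to make very small tolls rare, and we make no claim for gains with atoms.

## 8. Conclusions

We have determined the duality gap of minimum-size tree abstraction, at unlimited depth, for i.i.d. gains satisfying Assumption 3.1. For large $D$, the optimal dual variable no longer responds to the constraint. The dual bound then misses the true size by $\frac{11}{6\theta}\log D+O_P(1)$ nodes, and even at the most favorable values of $D$ it misses by $(\frac3{2\theta}+o(1))\log D$. Whether the bounded error converges in distribution remains open.

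## Appendix A. Proof of Proposition 4.1

Let $V^{(n)}$ be the maximum of $\beta I_Y(T)-|T|$ over abstractions within the first $n$ levels. Then $V^{(0)}=0$ and $V^{(n)}\uparrow-Q(t_R;\beta)$. The law of $V^{(n+1)}$ is that of the positive part of $U^{(n)}=\beta A-1+\sum_{i\le m}V_i^{(n)}$, with independent summands. For $s\ge0$, the transforms $\varphi_n=\mathbb Ee^{sV^{(n)}}$ satisfy
$$\varphi_{n+1}=\mathbb Ee^{s(\beta A-1)}\,\varphi_n^m+b_n,\qquad b_n=\mathbb E(1-e^{sU^{(n)}})^+\le1.\tag{13}$$
The quantity $b_n$ is nonincreasing in both $n$ and $\beta$.

*Part 1.* Since $\mathbb EV^{(n+1)}\ge m\,\mathbb EV^{(n)}-1$, the means are bounded if and only if they are all at most $1/(m-1)$. This condition is closed and monotone in $\beta$, so it holds at $\beta_c$. It fails for $\beta>1/\mathbb EA$. It holds for small $\beta$: choose $s$ with $e^{-s}\le2^{-m-1}$ and then $\beta>0$ with $\mathbb Ee^{s\beta A}\le2$, so that (13) gives $\varphi_n\le2$.

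If $\beta>\beta_c$, fix $n$ with $\mathbb EV^{(n)}>1/(m-1)$. Expanding the first $j$ levels shows that $V^{(n+j)}$ is at least a sum of $m^j$ independent copies of $V^{(n)}$, minus $m^j/(m-1)$. By the law of large numbers and monotonicity, $V^{(n+j)}\to\infty$ almost surely. Monotonicity in $\beta$ makes this simultaneous for all $\beta>\beta_c$.

*Part 2.* By (1), $\mathbb E(V-x)^+\ge m\,\mathbb E(V-x-1)^+$ for $x\ge0$. Hence $\theta\ge\log m$.

We claim that $\rho(s)\ge1$ whenever $s>0$ and $\varphi(s)<\infty$. Such an $s$ has $M(s)<\infty$, so $s<s_*/\beta_c$. Suppose that $\rho(s)<1$, that is, $\varphi<u$. As $u$ is the unique maximizer of $x-Mx^m$ on $x\ge0$, we get $Mu^m+b<u$. Fix $n$ such that $Mu^m+b_n<u$ at $\beta_c$. By continuity, for $\beta$ slightly above $\beta_c$ we have $\varphi_n\le u$ and $\mathbb Ee^{s(\beta A-1)}u^m+b_n\le u$. Then (13) keeps all later transforms at most $u$, which contradicts the definition of $\beta_c$.

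It follows that $\mathbb P(\xi>0)>0$. Otherwise $V=0$ and $\rho(s)=mM(s)\to0$ as $s\to\infty$. Together with Assumption 3.1, this gives $M(s)\to\infty$ as $s\uparrow s_*/\beta_c$.

On $[0,\theta)$ we have $\varphi\ge1$ and $M\varphi^m\le\varphi$, so $M\le1$ and $\varphi\le M^{-1/(m-1)}$. Thus $\theta<s_*/\beta_c$ and $\varphi(\theta)<\infty$. If $\rho(\theta)\ne1$, the implicit function theorem applied to $\varphi=M\varphi^m+b$ would continue $\varphi$ across $\theta$, contrary to (F1). So $\rho(\theta)=1$. Strict convexity of $\log\rho$ now gives $\rho>1$ on $[0,\theta)$.

*Part 3.* The function $\Delta$ is analytic at $\theta$. By (2), it is positive to the left of $\theta$ and has a zero of some finite order $j\ge1$ there. Inverting (2) on the branch $\psi\ge0$ gives $\psi=\Phi(\sqrt\Delta)$, where $\Phi$ is analytic, $\Phi(0)=0$ and $\Phi'(0)>0$. Hence $f(t)=\log\rho(\theta-t)$ is of exact order $t^{j/2}$.

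If $j$ were even, $\varphi=u(1+\psi)$ would continue across $\theta$, contrary to (F1). Since $\varphi$ is increasing, $f(t)\le\log M(\theta-t)-\log M(\theta)=O(t)$, which excludes $j=1$. Finally, $f''(t)\ge(\log M)''(\theta-t)\gtrsim1$ for small $t$. Thus $f(2t)\ge f(2t)-2f(t)+f(0)\gtrsim t^2$, which excludes $j\ge5$. Therefore $j=3$. ∎

## Appendix B. Proof of Lemma 5.2

Let $(Z,N)$ have the law of $\big(\xi+\sum V_t,\ 1+\sum n_t\mathbf 1\{V_t>0\}\big)$, where the sums run over $m-1$ fixed children of the root. Take i.i.d. copies $(Z_i,N_i)$, and for $x\ge0$ put
$$S_d=Z_1+\dots+Z_d,\quad \tau_x=\min\{d\ge1:x+S_d\le0\},\quad \mathcal N_x=N_1+\dots+N_{\tau_x}.$$
Since $\rho(\theta)=1$, weighting each step by $me^{\theta Z}$ defines a probability $\tilde{\mathbb P}$. Under it, $Z\ge-1$ has a density and $\tilde{\mathbb E}e^{-tZ}=\rho(\theta-t)=1+O(t^{3/2})$. Thus $\tilde{\mathbb E}Z=0$, and $\tau_x<\infty$ almost surely by (F2).

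Fix a node $t$ at depth $d\ge1$ with $V_t=x$. Each ancestor of $t$, together with its other children, supplies a copy of $(Z,N)$. These copies are independent of each other and of the subtree at $t$. Reading upward, the values of $U$ are $x+S_1,x+S_2,\dots$ up to step $\tau_x$. Hence the parent of $t$ lies in $\mathcal K$ exactly when $\tau_x\ge d$. In that case, the root is a gate exactly when $\tau_x=d$.

On $\{\tau_x\ge d\}$ we have $S_d\ge-x-1$. The expected number of nodes at depth $d$ whose parent lies in $\mathcal K$ is therefore at most $\mathbb E[e^{\theta(V+1)}\tilde{\mathbb P}(\tau_V\ge d)]$. This tends to zero by dominated convergence, so clusters are finite.

For a nonempty abstraction $T$, the event $\{\mathcal K=T\}$ says two things. Every node of $\partial T$ is a gate. Also, for each $t\in T\setminus\{t_R\}$, the sum of $\xi$ over $t$ and its descendants in $T$ is positive. The second condition involves only the gains on $T$, and these gains also determine $U$ on this event. This proves the branching statement, under both $\mathbb P$ and $\mathbb P^\circ$.

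Finally, for $f\ge0$,
$$\sum_{d\ge1}m^d\,\mathbb E[f(S_d,\mathcal N_x);\tau_x=d]=\tilde{\mathbb E}\big[e^{-\theta S_{\tau_x}}f(S_{\tau_x},\mathcal N_x)\big].\tag{14}$$
We count the nodes of $\partial\mathcal K$ by applying (14) with $x=0$. The probability $p$ that such a node is a gate cancels the conditioning in $\mathbb P^\circ$, and we obtain
$$\mathbb E^\circ\big[|\partial\mathcal K|e^{-\theta c}f(c,n)\big]=\tilde{\mathbb E}f(-S_{\tau_0},\mathcal N_0).\tag{15}$$
Taking $f=1$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.3

Let $\mu$ be the density of $\xi$, and let $\mathcal L_s$ be the complex space $L^1((0,\infty),e^{sx}dx)$. Put $G(z)=\sum_jg_jz^j$, and let $F(z)$ be its restriction to $x>0$. The function $F$ is continuous from the closed unit disc to $\mathcal L_\theta$ and analytic inside. By (1),
$$G(z)=z\,\mu*(p\delta_0+F(z))^{*m}.\tag{16}$$
Thus $F(z)$ solves $f=\Psi(z,f)$, where $\Psi(z,f)=z\mathbf 1_{(0,\infty)}\,\mu*(p\delta_0+f)^{*m}$. For $0<s\le\theta$, this is a continuous polynomial map into $\mathcal L_s$. Since $e^{sx}\mu(x)$ is bounded, (16) turns any analytic continuation of $F$ in $\mathcal L_s$ into one of $G$ in the norm $\operatorname{ess\,sup}_x e^{sx}|\cdot|$.

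**Step 1: boundary points other than 1.** Let $\mu_+=\mu\mathbf 1_{(0,\infty)}$, which is nonzero. Considering clusters that are paths gives $g_j\ge p^{(m-1)j+1}\mu_+^{*j}$. The function $\mu_+^{*2}$ is continuous, so $\mu_+^{*2i}$ is positive on an interval whose length tends to infinity with $i$. Hence $g_{2i}$ and $g_{2i+1}$ are both positive on some interval of $(0,\infty)$ when $i$ is large.

For $|z|=1$ and $z\ne1$, it follows that $\|F(z)\|<\|F(1)\|=\varphi(\theta)-p$ in $\mathcal L_\theta$. The derivative $\partial_f\Psi(z,F(z))$ then has norm at most
$$mM(\theta)(p+\|F(z)\|)^{m-1}<\rho(\theta)=1.$$
By the implicit function theorem, $F$ continues analytically across $z$.

**Step 2: the linearization at 1.** Let $\Lambda$ be $m$ times the density of $Z$ under $\mathbb P$. Then $\partial_f\Psi(1,F(1))$ is the operator $\mathcal A f=(\Lambda*f)\mathbf 1_{(0,\infty)}$. Apply (F2) under $\tilde{\mathbb P}$, and let $S^+$ have law $P_+$. By (15), $P_-$ is the law of $-\tilde c$. For $\operatorname{Re}t>0$,
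$$1-\rho(\theta-t)=(1-\mathbb Ee^{-tS^+})(1-\mathbb Ee^{t\tilde c}).$$
On a line $\operatorname{Re}t=t_0>0$, the first factor has no zeros and no winding.

The second factor is entire. Since $\tilde c\in[0,1]$ has a density, this factor tends to $1$ as $|\operatorname{Im}t|\to\infty$, uniformly for $|\operatorname{Re}t|\le1$. Its only zero with $\operatorname{Re}t\le0$ is a simple zero at the origin, and it has no winding on $\operatorname{Re}t=-1$. Choose $t_0\in(0,\theta/2)$ so small that it has no other zero with $\operatorname{Re}t\le t_0$. By the argument principle, its winding number on $\operatorname{Re}t=t_0$ is $\pm1$. Set $s_0=\theta-t_0$. Then (F3), with kernel $e^{s_0x}\Lambda(x)$, applies to $I-\mathcal A$ on $\mathcal L_{s_0}$.

Let $H(x)=\sum_{i\ge0}P_+^{*i}((-\infty,x])$, which is $O(1+x)$ for $x\ge0$. Put $\chi(x)=e^{-\theta x}H(x)$, so that $\chi\in\mathcal L_{s_0}$. Convolving the identity in (F2) with $\sum_iP_+^{*i}$ and evaluating on $(-\infty,x]$ gives
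$$H(x)-\tilde{\mathbb E}H(x-Z)=\mathbf 1\{x\ge0\}-\mathbb P(\tilde c\ge-x).$$
Consequently,
$$(\Lambda*\chi)(x)=\begin{cases}\chi(x),&x>0,\\ e^{-\theta x}\,\mathbb P(\tilde c\ge-x),&x<0.\end{cases}\tag{17}$$
So $I-\mathcal A$ is not injective. By (F3), it is surjective and its kernel is spanned by $\chi$.

Choose a bounded functional $\lambda$ with $\lambda(\chi)=1$. By the implicit function theorem, the solutions of $f=\Psi(z,f)$ near $(1,F(1))$ form an analytic family $\mathbf F(z,\alpha)$, parametrized by $\alpha=\lambda(f-F(1))$. Let $\mathbf G(z,\alpha)$ be the corresponding right side of (16). Then $\partial_\alpha\mathbf G(1,0)=\Lambda*\chi$. For $z$ in the disc near $1$, we have $G(z)=\mathbf G(z,\alpha(z))$, where $\alpha(z)=\lambda(F(z)-F(1))$.

**Step 3: an equation for $\alpha(z)$.** Near $(\theta,1,0)$, define the analytic function
$$\Delta(s;z,\alpha)=(1-\tfrac1m)(mzM(s))^{-1/(m-1)}-p+\int_{-1}^0e^{sx}\,\mathbf G(z,\alpha)(x)\,dx .$$
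At $(z,\alpha)=(1,0)$ it equals $\Delta(s)$, which has a triple zero at $\theta$. Weierstrass preparation gives
$$\Delta(s;z,\alpha)=E\cdot(t^3+P_1t+P_0),\qquad t=s-\theta-P_2,$$
where $E$ is analytic and nonvanishing, and the $P_i$ are analytic functions of $(z,\alpha)$ that vanish at $(1,0)$. By (17), $\partial_\alpha\Delta(\theta;1,0)=\mathbb E\tilde c>0$. Hence $\partial_\alpha P_0(1,0)\ne0$, and we may use $\zeta=1-z$ and $P_0$ as local coordinates.

For real $z<1$ and $s\le\theta$, put $\varphi_z(s)=p+\int e^{sx}F(z)(x)\,dx$ and $\rho_z=mzM\varphi_z^{m-1}$. By (16), identity (2) holds for $\Delta(s;z,\alpha(z))$, with $zM$ and $\varphi_z$ in place of $M$ and $\varphi$. We have $\rho_z(\theta)\le z<1$, whereas $\rho_z(s)\to\rho(s)>1$ for each fixed $s\in(0,\theta)$ as $z\uparrow1$. So there are points $s_z<\theta$, tending to $\theta$, at which $\rho_z=1$. By (2), each is a multiple zero of $\Delta(\cdot\,;z,\alpha(z))$. The discriminant of the cubic therefore vanishes along the curve $(z,\alpha(z))$:
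$$4P_1^3+27P_0^2=0.\tag{18}$$

**Step 4: the singularity.** Write $P_1=a\zeta+O(|P_0|+|\zeta|^2)$. Suppose that $a=0$. Then (18) gives $P_0=O(\zeta^3)$, so $P_1=O(\zeta^2)$ and $P_2=O(\zeta)$ along the curve. Thus $\Delta(\theta;z,\alpha(z))=O(\zeta^3)$. However, $\rho_z(\theta)\le1-\zeta$ and (2) give $\Delta(\theta;z,\alpha(z))\gtrsim\zeta^2$. Hence $a\ne0$.

Substitute $\zeta=y^2$ and $P_0=y^3w$ in (18), and divide by $y^6$. The result is an analytic equation in $(y,w)$ that reduces to $4a^3+27w^2=0$ at $y=0$. Both roots are simple and nonzero. Along the curve, $w$ is continuous, and it is bounded by (18), so it tends to one of these roots. It is therefore an analytic function of $y$. Thus $\alpha(z)$ is a convergent series in $\sqrt\zeta$ of the form
$$\alpha(z)=\alpha_2\zeta+\alpha_3\zeta^{3/2}+O(|\zeta|^2),\qquad\alpha_3\ne0.$$
By the identity theorem, this also holds for complex $z$ in the disc near $1$.

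We may now apply (F4) to $G$, with $G_3=\alpha_3\,\Lambda*\chi$. For a constant $\kappa\ne0$,
$$\operatorname*{ess\,sup}_{x\ge-1}\ e^{s_0x}\,\big|g_j(x)-\kappa j^{-5/2}(\Lambda*\chi)(x)\big|\lesssim j^{-3}.$$
Since $g_j\ge0$, we have $\kappa>0$. By (17), $e^{s_0x}(\Lambda*\chi)(x)$ is bounded and tends to $1$ as $x\uparrow0$. These two facts give (6) and (7). ∎

## Appendix D. Proof of Lemma 5.4

The renewal measure of $(\tilde\sigma_h)$ is uniformly bounded on unit intervals, so (8) follows from (5). By (6),
$$\mathbb P(\tilde n=i)\lesssim i^{-3/2}.\tag{19}$$
Also, $\mathbb P(\tilde\sigma_h\le x)\le e^x(\mathbb Ee^{-\tilde c})^h$. With the convention $\tilde\sigma_{-1}=0$, this gives, for $a\in\{1,5/2\}$,
$$\sum_{h\ge1}h^a\,\mathbb P(\tilde\sigma_{h-2}\le x)\lesssim(1+x)^{a+1}.\tag{20}$$

If $\tilde\nu_h\ge j$, then $\sum_{l\le h}\min(\tilde n_l,j)\ge j$. Apply Markov's inequality, dropping the $l$th toll from the $l$th term. By (19),
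$$\mathbb P(\tilde\sigma_h\le x,\ \tilde\nu_h\ge j)\lesssim h\,j^{-1/2}\,\mathbb P(\tilde\sigma_{h-1}\le x).$$
Now (9) follows from (5) and (20).

For (10), let $x'>0$ and cut the walk of Appendix B at its successive minima. By (15), $\mathcal N_{x'}$ has under $\tilde{\mathbb P}$ the law of $\tilde\nu_h$, evaluated at the first $h$ with $\tilde\sigma_h\ge x'$. If this value is $i$, then some $l\le h$ has $\tilde n_l\ge i/h$. Moreover, the tolls with indices in $\{1,\dots,h-1\}\setminus\{l\}$ sum to at most $x'$. Condition on all pairs except the $l$th, which fixes the required value of $\tilde n_l$. Then (19) and (20) give
$$\tilde{\mathbb P}(\mathcal N_{x'}=i)\lesssim\sum_{h\ge1}h\,(i/h)^{-3/2}\,\mathbb P(\tilde\sigma_{h-2}\le x')\lesssim(1+x')^{7/2}i^{-3/2}.$$
By (14), the left side of (10) is at most
$$\frac1p\int_0^xg_j(x')\,e^{\theta(x'+1)}\,\tilde{\mathbb P}(\mathcal N_{x'}=i)\,dx'.$$
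Since $\theta-s_0<\theta/2$, the integrand is $\lesssim i^{-3/2}j^{-5/2}e^{\theta x'/2}$ by (6). This proves (10). ∎

## Appendix E. Proof of Proposition 6.1

Let $T^*=\mathcal K$ if $U>0$, and $T^*=\varnothing$ otherwise. This abstraction is finite, and $R(T^*)=0$ by (3). For $\beta\le\beta_c$,
$$d(\beta)\le|T^*|+\beta(D-I_Y(T^*))=d(\beta_c)-(\beta_c-\beta)(D-I_Y(T^*)).$$
For $\beta>\beta_c$, we have $d(\beta)=-\infty$. So $\beta_c$ is dual optimal once $D>I_Y(T^*)$, which gives the formula for $\Gamma(D)$. The sequence $J_k$ increases strictly to infinity, and $k=v(D)$ means $J_{k-1}<D\le J_k$. The inequalities in (11) and the equality case follow from (4).

At depth $\ell\ge v(D)$, the primal value is $v(D)$. The truncated dual functions $d_\ell$ are continuous and concave, and they decrease to $d$. Since $d_\ell(0)=0$ and $d_\ell(\beta_c+1)\to-\infty$, their maximizers eventually lie in $[0,\beta_c+1]$. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the supremum of the limit. ∎

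## Appendix F. Proof of Lemma 6.2

Every node of $T$ lies in the cluster of a gate $w\in T$. By (3), these gates have total toll at most $R(T)$, so each has $\sigma_w\le r$. Those with $c_w>\varepsilon n_w$ have total cluster size at most $R(T)/\varepsilon$. The others are counted in $B(r,\varepsilon)$.

By Lemma 5.2, (6) and (8),
$$\mathbb E^\circ B(r,\varepsilon)\lesssim e^{\theta r}\sum_{i\ge1}i^{-3/2}\min(1,\varepsilon i)\lesssim e^{\theta r}\sqrt\varepsilon .$$
For (12), take $\varepsilon=2r/j$. On the event in question, the $L$ copies of $B(r,\varepsilon)$ sum to at least $j/2$. Markov's inequality finishes the proof. ∎

## Appendix G. Proof of Proposition 6.3

We may assume $r\le(2/\theta)\log k$, since the bound is otherwise trivial. Any contribution of order $r^{O(1)}e^{\theta r}k^{-2}$ is then within the claimed bound, and we call it *negligible*.

Suppose that $|T|=k$ and $R(T)\le r$. Write $T_w$ for the part of $T$ in the subtree at $w$, and let $w$ be the deepest gate with $|T_w|>k/2$. Split $k=k_1+k_2+k_3$, where
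$$k_1=|T\setminus T_w|,\qquad k_2=|T\cap\mathcal K_w|,\qquad k_3=|T_w\setminus\mathcal K_w|.$$
The union of the clusters above $w$ has $\nu_w$ nodes and, apart from $w$, has $(m-1)\nu_w$ boundary gates. Let $T'$ be the forest that $T$ induces on the subtrees at these gates. Then $k_1\le\nu_w+|T'|$. With $y=\lfloor r-\sigma_w\rfloor+1$, identity (3) gives
$$1\le y\le r+1,\qquad \sigma_w\le r-y+1,\qquad R(T_w)+R(T')<y.$$

We take a union bound over $y$ and $w$. For a property $\mathcal E$ of a gate, let $\mathfrak m_y(\mathcal E)$ be the expected number of gates with $\sigma_w\le r-y+1$ that have this property. By Lemma 5.2, under $\mathfrak m_y$ the subtree at $w$ has law $\mathbb P^\circ$ and is independent of the environment outside it. By (8) and (9),
$$\mathfrak m_y(\text{all gates})\lesssim e^{\theta(r-y)},\qquad \mathfrak m_y(\nu_w\ge j)\lesssim r^2e^{\theta(r-y)}j^{-1/2}.\tag{21}$$

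Let $\mathcal O(j,y')$ be the property that some forest $T'$ as above has $R(T')\le y'$ and $\nu_w+|T'|\ge j$. Either $\nu_w\ge j/2$, or we apply (12) with $L=(m-1)\nu_w$ and size $j/2$. By (21), the integral of $\nu_w\mathbf 1\{\nu_w<j/2\}$ under $\mathfrak m_y$ is $\lesssim r^2e^{\theta(r-y)}j^{1/2}$. Hence, for $j\ge1/2$ and $1\le y'\le y$,
$$\mathfrak m_y(\mathcal O(j,y'))\lesssim r^3e^{\theta(r-y+y')}j^{-1/2}.\tag{22}$$
At least one of the following four cases occurs.

**Case I: $k_1\ge k/8$.** Put $y'=\lfloor R(T')\rfloor+1\le y$. Then $\mathcal O(k/8,y')$ holds, while $T_w$ has size above $k/2$ and regret at most $y-y'+1$. By (12), (22) and independence, each pair $(y,y')$ contributes $\lesssim r^4e^{\theta r}k^{-2}$. The total is negligible.

**Case II: $k_3\ge3k/4$.** Let $f_i$ and $r_i$ be the sizes and regrets of the parts of $T$ in the subtrees rooted in $\partial\mathcal K_w$. Let $B_i$ be the corresponding copies of $B$. By the choice of $w$, each $f_i\le k/2$.

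Put $\varepsilon=8y/k$ and $h_i=(f_i-r_i/\varepsilon)^+$. Then $h_i\le k/2$ and $\sum_ih_i\ge5k/8$, so $\sum_{i\ne i'}h_ih_{i'}\ge5k^2/64$. Since $r_i+r_{i'}<y$, Lemma 6.2 yields
$$\sum_{i\ne i'}\sum_{y'=1}^{y}B_i(y',\varepsilon)\,B_{i'}(y-y'+1,\varepsilon)\ge\frac{5k^2}{64}.$$
Given $n_w$, the left side has mean $\lesssim n_w^2\,y\,e^{\theta y}\varepsilon$. By (6), $\mathbb E^\circ\min(1,an^2)\lesssim a^{3/4}$ for all $a>0$. The displayed event therefore has probability $\lesssim(y^2e^{\theta y}k^{-3})^{3/4}$. Multiplying by $e^{\theta(r-y)}$ and summing over $y$ gives $O(e^{\theta r}k^{-9/4})$, which is negligible.

**Case III: $k_2\ge k/8$ and $n_w=k-j$ with $j\ge0$.** Since $n_w\ge k/8$, each value of $n_w$ has probability $\lesssim k^{-5/2}$. Also $k_1+k_3\ge j$. By (22), the possibility that $j\ge1$ and $k_1\ge j/2$ contributes, for each $y$,
$$\lesssim k^{-5/2}\sum_{j=1}^kr^3e^{\theta r}j^{-1/2},$$
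and the total is negligible.

Otherwise $k_3\ge j/2$. Apply (12) to the at most $mk$ gates of $\partial\mathcal K_w$. The contribution for a given $y$ is
$$\lesssim e^{\theta(r-y)}k^{-5/2}\Big(1+\sum_{j\ge1}\min\big(1,\,k\sqrt y\,e^{\theta y}j^{-3/2}\big)\Big)\lesssim e^{\theta r}k^{-11/6}\,y^{1/3}e^{-\theta y/3}.$$
The sum over $y$ is $O(e^{\theta r}k^{-11/6})$.

**Case IV: $k_2\ge k/8$ and $n_w=k+j$ with $j\ge1$.** The values $j\le k^{2/3}$ have total probability $\lesssim k^{-11/6}$, so consider $j>k^{2/3}$. The set $\mathcal K_w\setminus T$ is the disjoint union of the clusters $\mathcal K_t$ with $t\in\partial T\cap\mathcal K_w$. These nodes satisfy
$$\sum_tn_t\ge j,\qquad\sum_tV_t<y,\qquad n_w-n_t\ge k/8.$$
With $\varepsilon=2y/j$, those having $V_t\le\min(\varepsilon n_t,y)$ have total cluster size at least $j/2$. By Markov's inequality and (10), the probability that $n_w=k+j$ and such nodes exist is
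$$\lesssim\frac1j\,k^{-3/2}e^{\theta y/2}\sum_{l\ge1}l^{-3/2}\min(1,\varepsilon l)\lesssim k^{-3/2}\sqrt y\,e^{\theta y/2}j^{-3/2}.$$
Summing over $j>k^{2/3}$ gives $O(k^{-11/6}\sqrt y\,e^{\theta y/2})$. Multiplying by $e^{\theta(r-y)}$ and summing over $y$ again gives $O(e^{\theta r}k^{-11/6})$. ∎

## Appendix H. Proof of Proposition 6.4

Let $\gamma>0$ be a small constant, and let $J$ be the largest power of two not exceeding $\gamma k^{2/3}$. By (7), the event $k-2J<n\le k$ has probability $\gtrsim\gamma k^{-11/6}$. Condition on such a root cluster. For large $k$, it has at least $k/2$ boundary gates, whose subtrees are independent with law $\mathbb P^\circ$.

For each power of two $j$ with $2n_0\le j\le J$, put $\eta_j=(j^{3/2}/k)^{1/2}$. Then $\sum_j\eta_j\lesssim\gamma^{3/4}$, so every $\eta_j\le\eta_0$ when $\gamma$ is small. Call a boundary gate *$j$-useful* if its cluster size lies in $[j/2,j)$ and its toll is at most $\eta_j$.

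By (7), the number of $j$-useful gates is binomial with mean $\gtrsim k\eta_jj^{-3/2}=1/\eta_j$. By Chebyshev's inequality, it is below two with probability $\lesssim\eta_j$. Fix $\gamma$ so small that, with probability at least $1/2$, there are two $j$-useful gates for every $j$.

On this event, start from $T=\mathcal K$ and consider $j=J,J/2,\dots$ in turn. At the start of stage $j$, the deficit $k-|T|$ lies in $[0,2j)$. Adding at most two $j$-useful clusters brings it into $[0,j)$. By (3), each addition raises the regret by exactly its toll. The final deficit is below $4n_0$, and we remove it by expanding arbitrary leaves. Each such expansion raises the regret by $-\xi_t\le1$.

The result has exactly $k$ nodes and regret at most $1+2\sum_j\eta_j+4n_0$, which is bounded. ∎

## Appendix I. Proof of Theorem 3.2

We first prove the three assertions about $\Gamma(D)$ with $R_k$ and $\log k$ in place of $\Gamma(D)$ and $\log D$.

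**Lower bounds.** Let $R_k^{(L)}$ be the least regret of a forest of size $k$ on $L$ independent $\mathbb P^\circ$-environments. Fix $j\ge\max(L,n_0)$. Under $\mathbb P^\circ$, the event $n=j$ has positive probability. On it, we can attach such a forest to the root cluster, whose regret is at most $1$. Hence
$$\mathbb P(R_k^{(L)}\le r)\le\frac{\mathbb P^\circ(R_{k+j}\le r+1)}{\mathbb P^\circ(n=j)}.$$
Under $\mathbb P$, identity (3) gives $R_k\ge\min_{0\le i\le n}R^{(L)}_{k-i}$ for $k>n$, where the forests lie on the $L=|\partial\mathcal K|$ subtrees rooted in $\partial\mathcal K$. Conditioning on the finite cluster $\mathcal K$ and using Proposition 6.3, we find that $(\frac{11}{6\theta}\log k-R_k)^+=O_P(1)$. In particular, $\limsup R_k/\log k\ge\frac{11}{6\theta}$ almost surely.

Next, apply (12) with $j$ a power of two and $r=(\frac3{2\theta}-\eta)\log j$, for small $\eta>0$. The probabilities are summable. By the Borel–Cantelli lemma, $\liminf R_k/\log k\ge\frac3{2\theta}$ almost surely.

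**A supply of independent gates.** Under $\mathbb P$, we may expand $\mathcal K$ at regret at most $1$ and continue below a single gate. It therefore suffices to prove the upper bounds under $\mathbb P^\circ$. We use Nerman's martingale [17].

Reveal clusters one at a time, always choosing an exposed, unexplored gate with the least $\sigma_w$. By Lemma 5.2, the sum of $e^{-\theta\sigma_w}$ over the exposed, unexplored gates is a martingale starting at $1$. Its increments are $e^{-\theta\sigma_w}(|\partial\mathcal K_w|e^{-\theta c_w}-1)$. By (6) and (8), both $\mathbb E^\circ n^{5/4}$ and $\mathbb E^\circ\sum_we^{-5\theta\sigma_w/4}$ are finite. So (F5) shows that the martingale converges to a limit $W$ with mean $1$.

Let $\mathcal G_x$ be the set of exposed, unexplored gates once all gates with $\sigma_w\le x$ have been explored. This takes finitely many steps by (8). The gates of $\mathcal G_x$ satisfy $x<\sigma_w\le x+1$, and $\sum_{w\in\mathcal G_x}e^{-\theta\sigma_w}\to W$ as $x\to\infty$. Decomposing this sum at the root cluster shows that $\pi=\mathbb P^\circ(W=0)$ satisfies $\pi=\mathbb E^\circ\pi^{|\partial\mathcal K|}\le\pi^2$. Since $\pi<1$, we have $W>0$ almost surely.

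Let $K$ run over the powers of two, and let $x=x(K)\to\infty$ be deterministic with $x=O(\log K)$. Call $w\in\mathcal G_x$ *good* if $\nu_w<K/2$, and let $W_K$ be the sum of $e^{-\theta\sigma_w}$ over the good gates. By (9), the expected sum over the other gates of $\mathcal G_x$ is $O(K^{-1/2}\log^2K)$, which is summable. Hence $W_K\to W$ almost surely. There are at least $W_Ke^{\theta x}$ good gates, and their subtrees are conditionally independent with law $\mathbb P^\circ$.

**Upper bounds.** Let $K\le k<2K$. Suppose that a good gate $w$ carries an abstraction of size $k-\nu_w$ with regret at most $C_0$. Adding the clusters above $w$ gives $R_k\le x+1+C_0$. By Proposition 6.4, for a constant $a>0$ and all large $K$,
$$\mathbb P^\circ(R_k>x+1+C_0\mid\text{revealed clusters})\le\exp\big(-aW_Ke^{\theta x}K^{-11/6}\big).\tag{23}$$
With $x=\frac{11}{6\theta}\log K+y$, the mean of the right side tends to $\mathbb E^\circ\exp(-aWe^{\theta y})$. This vanishes as $y\to\infty$, so $(R_k-\frac{11}{6\theta}\log k)^+=O_P(1)$.

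Now take $x=(\frac{11}{6\theta}+\eta)\log K$. Almost surely, $W_K\ge K^{-\theta\eta/2}$ for all large $K$. When this inequality holds, (23) is at most $\exp(-aK^{\theta\eta/2})$, which is summable over $k$. Hence $\limsup R_k/\log k\le\frac{11}{6\theta}$ almost surely.

Finally, take $x=(\frac3{2\theta}+\eta)\log K$. By (7), each good gate has $n_w\ge K$ with probability $\gtrsim K^{-3/2}$. The same argument shows that, almost surely, some good gate has this property for every large $K$. Its cluster and those above it form an abstraction of size at least $K$ and regret at most $x+2$. Hence $\liminf R_k/\log k\le\frac3{2\theta}$ almost surely.

**Return to the duality gap.** The expansion of $J_k$ follows from (4). Since $v(D)\le k$ exactly when $J_k\ge D$, evaluating that expansion at $k=\lfloor\beta_cD+\frac{11}{6\theta}\log D\pm y\rfloor$ and letting $y$ grow gives
$$v(D)=\beta_cD+\frac{11}{6\theta}\log D+O_P(1).$$
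By (11), this is the stated expansion of $\Gamma(D)$. Almost surely $R_k=O(\log k)$, so $\log v(D)/\log D\to1$. The two almost sure limits now follow from the inequalities in (11) and from $\Gamma(J_k)=R_k$. ∎
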